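\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf The Range of the Chunk-WY Kernel:\\ Step Spectra and Sharp Converses for Tied Delta Memory}
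\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delta-rule attention is trained by compressing a chunk of tokens into one affine map. The chunk-WY theorem for Semidirect Fourier Delta Attention (SFDA) states that $C$ transitions $(I-\beta_tk_tk_t^*)\Lambda_t$ multiply to
\[
P=\Gamma-YMW^*,\qquad \Gamma=\Lambda_C\cdots\Lambda_1,\qquad \rank(P-\Gamma)\le C.
\]
It does not say which such matrices occur. We make the theorem two-sided. For arbitrary phases, scalar decay, and correction rank $C$, we give a necessary and sufficient condition: $Q=\Gamma^{-1}P$ is a contraction, and the step sizes $\beta_t$ are the eigenvalues of $2I-(I-Q^*)^{-1}(I-Q^*Q)$ on the range of $I-Q$. Keys and values are recovered by one Schur decomposition. For the full layer, with channel-wise decay and $\beta_t\in[0,1]$, we prove that every diagonal-plus-rank-$r$ matrix of norm at most $1-\delta$ is realized exactly by $\bigO(r/\delta)$ tied steps with $\bigO(r\log(1/\delta))$ scratch channels. The length is independent of the dimension and optimal up to an absolute constant. Finally, every real contraction $Q$ with $\rank(I-Q)=r$ is a product of $\lfloor3r/2\rfloor$ delta steps with $\beta_t\in[0,2]$, and this number is exactly optimal. In dimension $d$, earlier work gave $3d$ steps, or $2d-2$ with the help of signed gates.
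\end{abstract}

\section{Introduction}

A chunk kernel for a recurrent layer is both an \emph{algorithm} and a \emph{constraint}. It shows how to apply many tokens at once, and it limits what those tokens can do to the memory. For delta-rule attention the algorithm is well understood. Much less is known about how tight the constraint is.

SFDA \citep{zhang2026} extends Kimi Delta Attention (KDA) \citep{kimi2025} by phases. Its tied update is
\begin{equation}
S_t=A_tS_{t-1}+\beta_tk_tv_t^*,\qquad
A_t=(I-\beta_tk_tk_t^*)\Lambda_t,\qquad
\Lambda_t=\diag(\alpha_t\odot e^{i\theta_t}),
\label{eq:sfda}
\end{equation}
with $\beta_t\in[0,1]$ and $\alpha_t\in[0,1]^d$. The main theorem of \citet[Theorem~4.2]{zhang2026} constructs $Y,W\in\C^{d\times C}$ and $M\in\C^{C\times C}$ such that
\begin{equation}
A_C\cdots A_1=\Gamma-YMW^*,\qquad \Gamma=\Lambda_C\cdots\Lambda_1.
\label{eq:wy}
\end{equation}
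Its proof uses only that each correction has rank one. It does not use that one key both reads and erases, or that the step size is bounded. The accompanying converse \citep[Theorem~5.3]{zhang2026} applies only to matrices already known to be chunk products. This leaves a question:
\begin{quote}
Which diagonal-plus-low-rank maps are chunks of tied delta steps, and how long must the chunk be?
\end{quote}

Our answers rest on one invariant. To a contraction $Q$ we attach $\rank(I-Q)$ complex numbers, its \emph{step spectrum}. If $Q$ is a product of delta steps with independent keys, these numbers are the step sizes, whatever the keys are. Conversely, every contraction factors along its step spectrum. A real eigenvalue gives one delta step, and a non-real eigenvalue costs additional steps that we can count.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We prove an if-and-only-if chunk-WY theorem for arbitrary phases with scalar decay (Theorem~\ref{thm:spectral}). It describes all transfers of correction rank $C$, including the write term, for every prescribed sequence of step sizes.
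\item We prove a converse for the full layer \eqref{eq:sfda}, including channel-wise decay (Theorem~\ref{thm:budget}). Using scratch channels, a diagonal-plus-rank-$r$ map of norm at most $1-\delta$ takes $\bigO(r/\delta)$ tied steps, and some such maps take $r/(8\delta)$.
\item We show that $\lfloor3r/2\rfloor$ is the exact worst-case number of real delta steps with $\beta\in[0,2]$ for a contraction of correction rank $r$ (Theorem~\ref{thm:threehalves}).
\item We compile every uniformly strictly contractive diagonal-plus-rank-one recurrence, with decoupled read, erase, and write directions, into tied SFDA. The overhead does not depend on the dimension (Corollary~\ref{cor:compile}).
\item We give an inverse chunk algorithm that recovers tokens from a chunk summary (Section~\ref{sec:algorithm}).
\end{enumerate}

\section{Background}

\subsection{Tied chunks}

Throughout, $\F\in\{\R,\C\}$ and $\norm{\cdot}$ is the Euclidean or spectral norm. A \emph{contraction} has norm at most $1$. A \emph{delta step} is a matrix $I-\beta kk^*$ with $\beta$ real and $\norm k=1$. A shorter key can be normalized by decreasing $\beta$.

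A \emph{tied chunk} consists of $C$ updates as in \eqref{eq:sfda}, where the \emph{controls} $\Lambda_t$ and the range of $\beta_t$ are specified in each statement. It acts by $S\mapsto PS+B$, where
\[
P=A_C\cdots A_1,\qquad B=\sum_{t=1}^C A_C\cdots A_{t+1}\,\beta_tk_tv_t^*.
\]
We call $(P,B)$ its \emph{transfer}, and write $\Gamma_t=\Lambda_t\cdots\Lambda_1$, $\Gamma_0=I$, and $\Gamma=\Gamma_C$.

A chunk is \emph{standard} if its controls are diagonal contractions and all $\beta_t\in[0,1]$. This is tied SFDA with unrestricted phases, and it is KDA when the controls are nonnegative. A control is \emph{isotropic} if it is a positive multiple of a unitary matrix. Examples are channel-wise phases with scalar decay, rotation and reflection blocks, signed permutations, and the scalar gate of Gated DeltaNet \citep{yang2025}.

\begin{definition}[Scratch channels]
A tied chunk on $\F^{d+s}$ \emph{realizes} $(P,B)$ with $s$ scratch channels if, for every input state, the first $d$ rows of the output equal $PS+B$, where $S$ consists of the first $d$ rows of the input.
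\end{definition}

Nothing is assumed about the incoming scratch rows, so realizations can be concatenated.

\subsection{Known factor counts}

Without tying, rank determines the number of factors. \citet{chen2026} give the exact count for scalar-plus-low-rank factors and trace its classical origins. For delta steps with $\beta\in[0,2]$, \citet[Proposition~1]{grazzi2025} show that $3d$ factors represent every real $d\times d$ contraction. \citet{siems2026} obtain $\max\{1,2d-2\}$ when each step also carries a signed diagonal gate. They also prove that every \emph{orthogonal} diagonal-plus-rank-one matrix is a single such gated step. Table~\ref{tab:compare} compares these results with ours.

\begin{table}[h]
\centering
\caption{Converses to the chunk-WY theorem. Here $r\le d$ is the correction rank.}
\label{tab:compare}
\small
\begin{tabular}{p{0.33\linewidth}p{0.26\linewidth}p{0.31\linewidth}}
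\toprule
Target and model & Earlier & This paper\\
\midrule
Rank $r=C$, isotropic controls & necessary conditions & necessary and sufficient condition\\
Diagonal plus rank $r$, norm $\le1-\delta$, standard chunks & at least $r$ steps & $\Theta(r/\delta)$ steps in the worst case, with scratch channels\\
Real contraction, $\beta\in[0,2]$, no scratch channels & $3d$ steps; $2d-2$ with signed gates & $\lfloor3r/2\rfloor$ steps without gates, exactly optimal\\
\bottomrule
\end{tabular}
\end{table}

\section{The Step Spectrum}

Let $Q$ be a contraction. If $Qx=x$, then $\norm{Q^*x-x}^2=\norm{Q^*x}^2-\norm x^2\le0$. Hence $Q$ and $Q^*$ have the same fixed vectors. The \emph{active space}
\[
E=\ran(I-Q)=\ker(I-Q)^\perp
\]
is therefore invariant under $Q$ and $Q^*$, and both $I-Q$ and $I-Q^*$ are invertible on it.

\begin{definition}[Step spectrum]
The \emph{step spectrum} of $Q$ is the multiset of complex eigenvalues of the operator
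\[
\Sm(Q)=2I-(I-Q^*)^{-1}(I-Q^*Q)\qquad\text{on }E.
\]
\end{definition}

We use three further operators on $E$:
\begin{equation}
G=(I-Q)^{-1},\qquad H=G+G^*-I=G^*(I-Q^*Q)G\succeq0,\qquad T=G^{-1}H.
\label{eq:GHT}
\end{equation}
Since $2I-\Sm(Q)=HG^{-1}$, the step spectrum is also the spectrum of $2I-T$.

\paragraph{One active dimension.}
Here $Q=I-\xi kk^*$ with $\norm k=1$, $\xi\neq0$, and $|1-\xi|\le1$. The step eigenvalue $b$ satisfies
\begin{equation}
2-b=\frac{1-|1-\xi|^2}{\bar\xi}.
\label{eq:scalar}
\end{equation}
If $\xi$ is real, then $b=\xi$. If $b$ is real and $b\ne2$, then $\xi$ is real, so $Q$ is a delta step of size $b$.

\medskip
The first identity below is the usual triangular WY formula \citep{bischof1987,joffrain2006,yang2024}, written for blocks.

\begin{lemma}[WY identities]
\label{lem:wy}
For $1\le t\le n$, let $K_t$ have orthonormal columns, let $G_t$ be invertible, and put $Q_t=I-K_tG_t^{-1}K_t^*$. Let $L$ be block lower triangular with $L_{tt}=G_t$ and $L_{ts}=K_t^*K_s$ for $t>s$. Put
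\[
K=[K_1\ \cdots\ K_n],\qquad V=L^{-1}K^*,\qquad N=\bigoplus_t(G_t+G_t^*-I).
\]
Then $Q=Q_n\cdots Q_1$ satisfies
\[
I-Q=KL^{-1}K^*,\qquad I-Q^*=V^*LV,\qquad I-Q^*Q=V^*NV.
\]
\end{lemma}

\begin{proof}
Let $V_t=G_t^{-1}K_t^*Q_{t-1}\cdots Q_1$. Telescoping gives $Q_t\cdots Q_1=I-\sum_{s\le t}K_sV_s$. Therefore $G_tV_t+\sum_{s<t}K_t^*K_sV_s=K_t^*$. So the $V_t$ are the block rows of $V$, and $I-Q=KV$. Taking adjoints and using $K^*=LV$ gives the second identity. Finally,
\[
I-Q^*Q=KV+V^*K^*-V^*K^*KV=V^*(L^*+L-K^*K)V=V^*NV.\qedhere
\]
\end{proof}

\begin{lemma}[Splitting along the step spectrum]
\label{lem:split}
Let $Q$ be a contraction, and let $E=E_1\supsetneq\cdots\supsetneq E_{n+1}=\{0\}$ be $T$-invariant subspaces. Then $Q=Q_n\cdots Q_1$, where each $Q_t$ is a contraction with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Its active space is $E_t\cap(GE_{t+1})^\perp$, which is a complement of $E_{t+1}$ in $E_t$.
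\item Its step spectrum is the spectrum of $2I-T$ on $E_t/E_{t+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:GHT}, $\re x^*Gx\ge\norm x^2/2$ on $E$. Thus $E_t\cap(GE_{t+1})^\perp$ meets $E_{t+1}$ only in $0$. Its dimension is at least $\dim E_t-\dim E_{t+1}$, so it is a complement. Let $K_t$ be an orthonormal basis of it. Then $K=[K_1\ \cdots\ K_n]$ is a basis of $E$.

By construction, $L=K^*GK$ is block lower triangular. By invariance, $TK=K\widehat T$ with $\widehat T$ block lower triangular. The matrix
\[
L+L^*-K^*K=K^*HK=L\widehat T
\]
is Hermitian and block lower triangular, hence block diagonal. Its off-diagonal blocks give $L_{ts}=K_t^*K_s$ for $t>s$. With $G_t=L_{tt}$, its diagonal blocks give
\[
G_t+G_t^*-I=G_t\widehat T_{tt}\succeq0.
\]
So $G_t$ is invertible, and $Q_t=I-K_tG_t^{-1}K_t^*$ is a contraction by Lemma~\ref{lem:wy} with one factor. Its step spectrum is the spectrum of $2I-\widehat T_{tt}$.

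Lemma~\ref{lem:wy} now gives $I-Q_n\cdots Q_1=K(K^*GK)^{-1}K^*$. This operator equals $G^{-1}$ on $E$ and vanishes on $E^\perp$, so it is $I-Q$.
\end{proof}

\section{Main Kernel Theorems}

There are two converses. The first keeps the controls, the step sizes, and the dimension fixed, and identifies the transfers exactly. The second allows channel-wise decay and determines the worst-case chunk length up to a constant.

\subsection{The exact range under isotropic control}

\begin{theorem}[Spectral chunk-WY theorem]
\label{thm:spectral}
Fix isotropic controls $\Lambda_1,\ldots,\Lambda_C$ and step sizes $\beta_1,\ldots,\beta_C\in(0,2)$. Over $\R$, the value $2$ is also allowed. Let $\rank(P-\Gamma)=C$. Then $(P,B)$ is the transfer of a tied chunk with these controls and step sizes if and only if
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $Q=\Gamma^{-1}P$ is a contraction;
\item the step spectrum of $Q$ is the multiset $\{\beta_1,\ldots,\beta_C\}$;
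\item $\ran B\subseteq\ran(P-\Gamma)$.
\end{enumerate}
If the $\beta_t$ are distinct, each pair $(k_t,v_t)$ is unique up to multiplication by a scalar of modulus one.
\end{theorem}

\begin{proof}
Removing the positive scalars from the controls only rescales $P$, $\Gamma$, and the values. So assume that the controls are unitary. Put $h_t=\Gamma_t^*k_t$ and $Q_t=I-\beta_th_th_t^*$. Then $A_t=\Gamma_tQ_t\Gamma_{t-1}^*$, and the transfer of a chunk is given by
\begin{equation}
\Gamma^*P=Q_C\cdots Q_1,\qquad
\Gamma^*B=\sum_tf_tv_t^*,\qquad f_t=\beta_tQ_C\cdots Q_{t+1}h_t.
\label{eq:gauge}
\end{equation}

\emph{Necessity.} Each $Q_t$ is a contraction, which gives (i). Apply Lemma~\ref{lem:wy} with $K_t=h_t$ and $G_t=1/\beta_t$. Since $I-Q=KL^{-1}K^*$ has rank $C$, the $h_t$ form a basis of $E$. Hence $V$ restricts to a bijection $V_E:E\to\F^C$, and
\[
2I-\Sm(Q)=(V_E^*LV_E)^{-1}V_E^*NV_E=V_E^{-1}(L^{-1}N)V_E.
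\]
The matrix $L^{-1}N$ is lower triangular with diagonal entries $\beta_t(2/\beta_t-1)=2-\beta_t$. This gives (ii). Since $f_t\in\beta_th_t+\Span(h_{t+1},\ldots,h_C)$, the $f_t$ also form a basis of $E$. As $\Gamma E=\ran(P-\Gamma)$, we obtain (iii).

\emph{Sufficiency.} By (ii), the eigenvalues of $T$ are the real numbers $2-\beta_t$. So $T$ can be triangularized over $\F$ with its eigenvalues in any order. Choose an invariant flag on which $T$ acts on $E_t/E_{t+1}$ as $2-\beta_t$. Lemma~\ref{lem:split} writes $Q=Q_C\cdots Q_1$, where $Q_t$ has one active dimension and step eigenvalue $\beta_t$. By \eqref{eq:scalar}, $Q_t=I-\beta_th_th_t^*$, and the $h_t$ form a basis of $E$. Put $k_t=\Gamma_th_t$. The $f_t$ again form a basis of $E$, so (iii) gives unique values satisfying \eqref{eq:gauge}.

\emph{Uniqueness.} For any chunk with this transfer, $G^{-1}=KL^{-1}K^*$ on $E$. Hence $K^*GK=L$, $K^*HK=N$, and $TK=KL^{-1}N$. If the $\beta_t$ are distinct, it follows that $E_t=\Span(h_t,\ldots,h_C)$ is the sum of the eigenspaces of $T$ for $2-\beta_t,\ldots,2-\beta_C$. Since $L$ is lower triangular, $h_t$ spans the line $E_t\cap(GE_{t+1})^\perp$. This line depends only on $Q$ and the order of the step sizes. The keys then determine the values.
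\end{proof}

\begin{remark}[Scope and consequences]
The formula $I-Q=KL^{-1}K^*$ shows that the correction rank is $C$ exactly when the vectors $\Gamma_t^{-1}k_t$ are independent. For $C\le d$ this holds for almost all keys. In this regime, permuting the step sizes does not change the set of transfers, and different multisets of step sizes give disjoint sets of transfers. For the SFDA range $\beta_t\in(0,1]$, condition (ii) asks that the step spectrum lie in $(0,1]$.
\end{remark}

\subsection{The sharp rank budget under channel-wise decay}

We first add a second necessary condition to the rank bound \eqref{eq:wy}. It holds for all contractive controls and any number of scratch channels.

\begin{proposition}[Dissipation bound]
\label{prop:energy}
Suppose a tied chunk with contractive controls and $\beta_t\in[0,2)$ realizes $(P,B)$, where $\norm P<1$. Let $\Gamma$ be the leading $d\times d$ block of its control product. Then
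\[
\norm{(\Gamma-P)(I-P^*P)^{-1/2}}_F^2\le\sum_{t=1}^C\frac{\beta_t}{2-\beta_t}.
\]
\end{proposition}

\begin{proof}
Let $J:\F^d\to\F^{d+s}$ be the inclusion and $X_t=\Lambda_tA_{t-1}\cdots A_1J$. Telescoping gives
\[
\Gamma-P=\sum_t\beta_tJ^*\Lambda_C\cdots\Lambda_{t+1}k_tk_t^*X_t=UZ.
\]
Here column $t$ of $U$ is $\sqrt{\beta_t/(2-\beta_t)}\,J^*\Lambda_C\cdots\Lambda_{t+1}k_t$, and row $t$ of $Z$ is $\sqrt{\beta_t(2-\beta_t)}\,k_t^*X_t$. A delta step lowers $\norm y^2$ by exactly $\beta(2-\beta)|k^*y|^2$, and the controls do not increase it. Summing these losses gives $Z^*Z\preceq I-P^*P$. Hence $Z(I-P^*P)^{-1/2}$ is a contraction, and the left side is at most $\norm U_F^2\le\sum_t\beta_t/(2-\beta_t)$.
\end{proof}

Thus steps with $\beta\le1$ can move far from $\Gamma$ with little loss only if there are many of them. The next lemma bounds how many are enough. For a contraction $Q$ that has norm less than $1$ on its active space $E$, define
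\[
\tau(Q)=\tr\bigl[\bigl((I-Q^*Q)|_E\bigr)^{-1}\bigr].
\]
This depends only on the singular values of $Q|_E$, so $\tau(Q^*)=\tau(Q)$.

\begin{lemma}[Synthesis with step sizes in the unit interval]
\label{lem:synth}
For every such $Q$ on $\F^n$, there is a product of at most $60\,\tau(Q)$ delta steps on $\F^{n+4}$, all with $\beta\in[0,1]$, that maps $(x,0)$ to $(Qx,0)$ for every $x\in\F^n$.
\end{lemma}

\begin{proof}
Let $b_j$ be the step eigenvalues. The numbers $\kappa_j=1/(2-b_j)$ are the eigenvalues of $(I-Q^*Q)^{-1}(I-Q^*)$ on $E$. The sum of their moduli is at most the trace norm of this operator, so
\begin{equation}
\sum_j|\kappa_j|\le2\,\tau(Q).
\label{eq:kappa}
\end{equation}

\emph{Complex case.} By Lemma~\ref{lem:split}, $Q$ is a product of factors $I-(1-\mu)kk^*$, one for each $\kappa=\kappa_j$. We implement each factor with at most $15|\kappa|$ steps and one extra coordinate. Write $\mu=\varrho e^{i\phi}$ with $|\phi|\le\pi$. By \eqref{eq:scalar}, $\varrho<1$ and $|\kappa|=|1-\mu|/(1-\varrho^2)\ge1/2$. If $\mu=0$, one step suffices. Otherwise assume $\phi\ge0$; for $\phi<0$, conjugate $\omega$ below. From $|1-\mu|\ge(1+\varrho)\sin(\phi/2)$ we get
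\begin{equation}
|\kappa|\ge\frac{\sin(\phi/2)}{1-\varrho}\ge\frac{\phi}{\pi\log(1/\varrho)}.
\label{eq:phi}
\end{equation}

We use the polygon of unit vectors from \citet[Appendix~F]{oszmaniec2021}. Let $m=\lceil11|\kappa|\rceil\ge6$ and $\omega=e^{2\pi i/m}$. Choose $p\in[0,1/2]$ so that $\zeta=1-p+p\omega$ has argument $\phi/m$. Since $\zeta$ lies on the chord from $1$ to $\omega$,
\[
|\zeta|=\frac{\cos(\pi/m)}{\cos((\pi-\phi)/m)}.
\]
In the plane spanned by $k$ and the extra coordinate, choose an orthonormal basis $g_0,g_1$ with $k=\sqrt{1-p}\,g_0+\sqrt p\,g_1$. Put $\psi_t=\sqrt{1-p}\,g_0+\sqrt p\,\omega^{-t}g_1$. Then $\psi_0=\psi_m=k$ and $\psi_t^*\psi_{t-1}=\zeta$.

Projecting this plane onto $\psi_t$, while fixing its orthogonal complement, is a delta step with $\beta=1$. The steps for $t=1,\ldots,m$ send $k$ to $|\zeta|^me^{i\phi}k$. Using $m\tan(\pi/m)\le2\sqrt3$, then \eqref{eq:phi} and $2\sqrt3\,\pi<11$, we obtain
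\[
\log\frac1{|\zeta|^m}=m\int_{(\pi-\phi)/m}^{\pi/m}\tan u\,du\le\frac{2\sqrt3\,\phi}{m}\le\log\frac1\varrho.
\]
So a last step with key $k$ and $\beta=1-\varrho/|\zeta|^m\in[0,1]$ produces $\mu k$. The number of steps is $m+1\le11|\kappa|+2\le15|\kappa|$, and the extra coordinate returns to zero.

\emph{Real case.} The real Schur form of $T$ and Lemma~\ref{lem:split} split $Q$ into factors whose active spaces $E'$ have dimension at most two. Their step spectra partition that of $Q$. Apply the complex construction to the complexification of each factor on $E'\otimes\C$. As a real space, $(E'\otimes\C)\oplus\C$ is $E'$ together with at most four extra coordinates. A complex delta step with key $k$ is the product of two real delta steps with keys $k$ and $ik$ and the same $\beta$. Real inputs have real outputs, so the extra coordinates return to zero. The total is at most $30\sum_j|\kappa_j|$, and \eqref{eq:kappa} finishes the proof.
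\end{proof}

Applied directly to a matrix of norm $1-\delta$, the lemma uses $\bigO(d/\delta)$ steps. Replacing $d$ by the correction rank is the main difficulty. A diagonal matrix with distinct entries may have no proper invariant subspace containing the correction, so the decay and the correction cannot be handled on separate subspaces.

\begin{theorem}[Two-sided rank budget]
\label{thm:budget}
There is an absolute constant $c$ such that the following hold for all $d,r\ge1$ and $0<\delta\le1/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\norm P\le1-\delta$, let $\rank(P-\Gamma)\le r$ for some diagonal $\Gamma$, and let $\rank B\le r$. Then a standard chunk of length at most $cr/\delta$ realizes $(P,B)$ with at most $cr\log(1/\delta)$ scratch channels. If $\Gamma$ is nonnegative, the controls can be taken nonnegative.
\item If $d>r$, there is such a $P$ for which every standard realization has length at least $r/(8\delta)$, regardless of the number of scratch channels.
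\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (b) and outline of (a)]
For (b), take $P=(1-\delta)\sum_{i\le r}e_{i+1}e_i^*$, which has rank $r$. The matrix $I-P^*P$ is diagonal, and its first $r$ entries equal $\delta(2-\delta)$. For every diagonal $\Gamma$, the entries $(i+1,i)$ of $\Gamma-P$ with $i\le r$ have modulus $1-\delta$. Proposition~\ref{prop:energy} gives
\[
C\ge\frac{r(1-\delta)^2}{\delta(2-\delta)}\ge\frac r{8\delta}.
\]

For (a), group the channels into $\bigO(\log(1/\delta))$ bands on which $1-|\Gamma_{ii}|$ is constant up to a factor $5/4$. In each band, move a suitable subspace of dimension $\bigO(r)$ into scratch channels while the decay acts. This subspace is not invariant, but its coupling to the rest of the band is smaller than the decay in that band and can be absorbed exactly. We obtain a factorization of $P$ into diagonal controls and five contractions. Their costs $\tau$ are bounded by a geometric series over the bands, with sum $\bigO(r/\delta)$. The complete proof is in Appendix~\ref{app:budget}.
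\end{proof}

\paragraph{Consequence.}
For a non-diagonal $P$ with $\norm P\le1-\delta$, let $r(P)$ be the minimum of $\rank(P-\Gamma)$ over diagonal $\Gamma$. Let $\ell(P)$ be the length of a shortest standard realization of $(P,0)$. Then \eqref{eq:wy} and Theorem~\ref{thm:budget} give
\[
r(P)\le\ell(P)\le c\,r(P)/\delta.
\]
For a fixed margin $\delta$, the chunk-WY rank bound is therefore tight up to a constant for every such matrix.

\section{Compact Expressivity of Tied Chunks}

\subsection{Real contractions without scratch channels}

When $\beta$ ranges over the whole non-expansive interval $[0,2]$, neither a margin nor scratch channels are needed, and the worst case can be computed exactly.

\begin{theorem}[The three-halves bound]
\label{thm:threehalves}
Let $Q$ be a real $d\times d$ contraction with $\rank(I-Q)=r$. Let $p$ be the number of non-real conjugate pairs in its step spectrum, counted with multiplicity. Let $g$ be the largest geometric multiplicity of a non-real eigenvalue of $\Sm(Q)$, with $g=0$ if there is none. The least number $n(Q)$ of real delta steps with $\beta\in[0,2]$ whose product is $Q$ satisfies
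\[
r+g\le n(Q)\le r+p\le\lfloor3r/2\rfloor.
\]
For every $r\le d$, some $Q$ has $n(Q)=\lfloor3r/2\rfloor$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} The real Schur form of $T$ and Lemma~\ref{lem:split} give $r-2p$ factors with one active dimension and $p$ factors with two. The former are delta steps with $\beta\in(0,2]$. Each of the latter acts on a plane by a real $2\times2$ contraction $A$. Consider the reflections
\[
F_\phi=\begin{bmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{bmatrix}.
\]
The difference of the off-diagonal entries of $F_\phi A$ is linear in $(\cos\phi,\sin\phi)$, so it vanishes for some $\phi$. Then $F_\phi A$ is a symmetric contraction, hence a product of two delta steps along its eigenvectors. So $A=F_\phi(F_\phi A)$ takes three steps. The total is $(r-2p)+3p$.

\emph{Lower bound.} Let $Q$ be a product of $n$ delta steps with nonzero step sizes, and apply Lemma~\ref{lem:wy}. Since $KV=I-Q$, the map $V$ is injective on $E$. In particular $\dim\ker V^*\le n-r$. Now complexify, and let $b$ be a non-real step eigenvalue. Its eigenvectors $x$ satisfy
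\[
V^*\bigl(N-(2-b)L\bigr)Vx=0.
\]
The matrix $N-(2-b)L$ is triangular with diagonal entries $(b-\beta_t)/\beta_t\ne0$. So $(N-(2-b)L)V$ embeds the eigenspace in $\ker V^*$, and $g\le n-r$.

\emph{Sharpness.} Let $Q$ be the direct sum of $\lfloor r/2\rfloor$ copies of $\frac12\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, a $1\times1$ zero block if $r$ is odd, and $I_{d-r}$. Each plane has step eigenvalues $\frac75\pm\frac3{10}i$. Hence $g=\lfloor r/2\rfloor$.
\end{proof}

By \eqref{eq:gauge}, the same count applies to $\Gamma^*P$ under any prescribed orthogonal controls. In particular, $\lfloor3d/2\rfloor$ is exactly the number of steps per token at which ungated DeltaProduct transitions \citep{siems2025} include every real $d\times d$ contraction. For $d\ge5$ this is smaller than the bound $2d-2$ of \citet{siems2026}, although no gate is used.

\subsection{Compiling decoupled recurrences}

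\citet[Remark~4.9]{zhang2026} leaves open whether a compressed affine memory can be compiled into tied SFDA with polynomial overhead. The answer is yes when the transitions have a fixed contraction margin.

\begin{corollary}[Tied compilation]
\label{cor:compile}
Let $0<\delta\le1/2$, and consider a recurrence $S_t=P_tS_{t-1}+B_t$ with $\norm{P_t}\le1-\delta$ for all $t$. Standard chunks reproduce it exactly, at all times, with the following overhead.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If each $P_t$ is diagonal plus rank one and $\rank B_t\le1$, then $\bigO(1/\delta)$ steps per token and $\bigO(\log(1/\delta))$ scratch channels suffice.
\item For arbitrary $P_t$ and $B_t$, $\bigO(d/\delta)$ steps per token and four scratch channels suffice.
\end{enumerate}
The steps for token $t$ depend only on $(P_t,B_t)$ and $\delta$. For $d\ge2$, both step counts are optimal up to a constant among token-by-token realizations.
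\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:budget}(a) with $r=1$. For (b), first clear the scratch channels with a control. Remove the write term as in Step~1 of Appendix~\ref{app:budget}, which takes at most $d$ steps. The remaining matrix has norm at most $1-\delta/2$, so $\tau\le2d/\delta$ and Lemma~\ref{lem:synth} applies. Optimality is Theorem~\ref{thm:budget}(b) with $r=1$ and $r=d-1$.
\end{proof}

\section{Inverse Chunk Algorithm and Cost}
\label{sec:algorithm}

The proof of Theorem~\ref{thm:spectral} runs the chunk kernel backwards. Algorithm~\ref{alg:inverse} carries it out without forming a $d\times d$ matrix.

\begin{algorithm}[h]
\caption{Tokens from a chunk summary}
\label{alg:inverse}
\begin{algorithmic}[1]
\Require Diagonal unitary controls, $P=\Gamma-YMW^*$ of correction rank $C$, and $B$.
\State Let $U$ be an orthonormal basis of $\ran(\Gamma^*Y)$.
\State $G\gets(U^*\Gamma^*YMW^*U)^{-1}$ and $T\gets G^{-1}(G+G^*-I)$.
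\State Find a unitary $O$ with $O^*TO$ lower triangular, and set $\beta_t\gets2-(O^*TO)_{tt}$.
\State Factor $O^*GO=R_+R_-$, with $R_+$ unit upper triangular and $R_-$ lower triangular.
\State Let $K=[h_1\ \cdots\ h_C]$ be $UO(R_+^*)^{-1}$ with normalized columns, and set $k_t\gets\Gamma_th_t$.
\State Form the lower triangular $L$ with $L_{tt}=1/\beta_t$ and $L_{ts}=h_t^*h_s$ for $t>s$.
\State $[v_1\ \cdots\ v_C]^*\gets L(K^*K)^{-1}K^*\Gamma^*B$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Correctness and cost]
Suppose conditions (i) and (iii) of Theorem~\ref{thm:spectral} hold and the step spectrum lies in $(0,2)$. Then Algorithm~\ref{alg:inverse} returns a tied chunk with transfer $(P,B)$. For value width $d_v$, it uses one $C\times C$ Schur decomposition and $\bigO(dC^2+dCd_v)$ further operations.
\end{proposition}

\begin{proof}
Lines 1 and 2 express \eqref{eq:GHT} in an orthonormal basis of $E$. Columns $t,\ldots,C$ of $UO$ span an invariant subspace $E_t$. The factorization in line 4 exists because $O^*GO$ has positive definite Hermitian part, so its principal minors are nonzero.

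Multiplication by the lower triangular matrix $(R_+^*)^{-1}$ preserves the flag. In the resulting basis, the form $x^*Gy$ has the lower triangular matrix $R_-(R_+^*)^{-1}$. Hence $h_t$ spans $E_t\cap(GE_{t+1})^\perp$, as in Lemma~\ref{lem:split}. Telescoping gives $I-Q=\sum_tf_th_t^*$ with $f_t$ as in \eqref{eq:gauge}. Thus $[f_1\ \cdots\ f_C]=KL^{-1}$, which justifies line 7. The cost follows from the matrix shapes and $C\le d$.
\end{proof}

\section{Related Work}

\paragraph{Chunk-WY kernels.}
WY and UT representations originate in numerical linear algebra \citep{bischof1987,joffrain2006}. They were adapted to the delta rule by \citet{yang2024}, to channel-wise decay by \citet{kimi2025}, and to phases by \citet{zhang2026}. \citet{sobczyk2026} analyze the triangular inversion numerically. These works go from tokens to a summary, and we go in the opposite direction. Absorbing rotations into the keys, as in \eqref{eq:gauge}, is familiar from input-dependent rotary embeddings \citep{movahedi2025}.

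\paragraph{Products of delta steps.}
The closest results are the factor counts of \citet{grazzi2025} and \citet{siems2026}, and the latter's description of orthogonal diagonal-plus-rank-one matrices. RWKV-7 \citep{peng2025} and Gated DeltaNet-2 \citep{hatamizadeh2026} relax the tying in the delta rule. Corollary~\ref{cor:compile} applies to their recurrences whenever the transitions satisfy its norm bound.

\paragraph{Reflections and characteristic functions.}
For orthogonal $Q$, all step eigenvalues equal $2$, and Theorem~\ref{thm:threehalves} returns the classical reflection length $\rank(I-Q)$ \citep{scherk1950}. For isometries, $G$ defines the form used by \citet{wall1959}, and obtaining factors by triangularizing that form is classical. Lemma~\ref{lem:split} combines this idea with the principle that invariant subspaces factor a characteristic function, which goes back to Liv\v{s}ic, Potapov, and Brodski\u{\i} \citep{potapov1955,brodskii1971}. The lemma is a finite-dimensional instance of that principle.

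\paragraph{Products of projections.}
\citet{oikhberg1999} studies which operators are products of orthogonal projections and estimates the number of factors. There the projections may have any corank, and there are no diagonal controls. The scalar $\zeta^m$ in Lemma~\ref{lem:synth} is a Bargmann invariant. Its polygon construction appears in \citet{oszmaniec2021}, and \citet{pratapsi2025} describe all attainable values. The loss identity used in Proposition~\ref{prop:energy} is standard in the analysis of relaxed Kaczmarz iterations.

\section{Limitations and Open Problems}

\paragraph{The exact test needs scalar decay and correction rank $C$.}
Under channel-wise decay we determine the worst-case length up to a constant. We do not describe the transfers of each fixed length.

\paragraph{Scratch channels.}
We do not know whether the factor $\log(1/\delta)$ in Theorem~\ref{thm:budget} is necessary. The absolute constants have not been optimized.

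\paragraph{Free gates may lower the three-halves bound.}
Theorem~\ref{thm:threehalves} is sharp without gates or with prescribed orthogonal controls. With freely chosen signed diagonal gates it gives only an upper bound.

\paragraph{Exact arithmetic only.}
The constructions use the endpoints of the ranges of $\alpha$ and $\beta$, which a sigmoid reaches only in the limit. Recovering keys can be ill-conditioned when step sizes are close. We report no experiments and make no claim about what training finds.

\appendix
\section{Full Proof of the Two-Sided Rank Budget}
\label{app:budget}

We prove Theorem~\ref{thm:budget}(a). For Hermitian $A$, write $A[x]=x^*Ax$. A diagonal contraction by itself counts as one standard step, with $\beta=0$. All implied constants are absolute.

\paragraph{Step 1: reductions.}
Let $w_1,\ldots,w_q$ be an orthonormal basis of $\ran B$, and let $\Pi_B$ be the orthogonal projection onto it. End the chunk with $q$ steps having identity control, $\beta=\delta/2$, keys $w_i$, and values $v_i=(2/\delta)B^*w_i$. Together they act by
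\[
S\mapsto(I-\tfrac\delta2\Pi_B)S+B.
\]
It remains to realize $(I-\frac\delta2\Pi_B)^{-1}P$ with all values zero. This matrix has norm at most $(1-\delta)/(1-\delta/2)\le1-\delta/2$ and differs from $\Gamma$ by rank at most $2r$. Call it $P$ from now on.

Write $\Gamma=|\Gamma|U$ with $U$ diagonal unitary, taking $U=I$ if $\Gamma$ is nonnegative. Begin the chunk with the control that equals $U$ on the first $d$ channels and $0$ on all scratch channels. We may then replace $(P,\Gamma)$ by $(PU^*,|\Gamma|)$ and assume that the scratch channels start at zero.

At most $\rank(P-\Gamma)$ entries of $\Gamma$ exceed $\norm P$. Otherwise the span of the corresponding coordinates would contain a nonzero $x$ with $Px=\Gamma x$ and $\norm{\Gamma x}>\norm P\norm x$. Setting these entries to zero at most doubles the correction rank. After changing $r$ and $\delta$ by constant factors, we may therefore assume
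\[
B=0,\qquad \norm P\le1-\delta,\qquad 0\preceq\Gamma\preceq(1-\delta)I,\qquad \rank(P-\Gamma)\le r.
\]

\paragraph{Step 2: bands.}
Put channel $i$ in band $j\ge0$ if $(4/5)^{j+1}<1-\Gamma_{ii}\le(4/5)^j$. Let $D$ be the diagonal matrix equal to $(4/5)^{j+1}$ on band $j$. Then
\begin{equation}
\Gamma=I-D-\Xi,\qquad 0\preceq\Xi\preceq\tfrac14D,\qquad \tfrac45\delta I\preceq D\preceq\tfrac45I.
\label{eq:bands}
\end{equation}
There are $\bigO(\log(1/\delta))$ nonempty bands. The reciprocals of the distinct values of $D$ belong to a geometric progression and sum to at most $25/(4\delta)$. The matrices
\[
\Sigma=(I-D)^{1/2},\qquad \Gamma'=\Sigma^{-2}\Gamma
\]
are nonnegative diagonal contractions.

Put $\Delta=I-P^*P$ and $\widetilde\Delta=I-PP^*$. Both are at least $\delta I$. Let $F_0$ be the smallest $D$-invariant subspace containing
\[
\ran(P-\Gamma),\quad \ran(P-\Gamma)^*,\quad \widetilde\Delta^{-1}\ran(P-\Gamma),\quad \Delta^{-1}\ran(P-\Gamma)^*.
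\]
It is spanned by the components, in each band, of at most $4r$ vectors. Define
\[
F_1=F_0+\Gamma F_0,\qquad F_2=F_0+\Gamma F_0+\Gamma^2F_0,\qquad F'=F_2\cap F_1^\perp.
\]
Since $\Gamma$ commutes with $D$, these spaces are $D$-invariant. So the orthogonal projections $\Pi_i$ onto $F_i$ commute with $D$ and $\Sigma$. The space $F_2$ has dimension at most $12r$ in each band. Hence
\begin{equation}
\dim F_2=\bigO(r\log(1/\delta)),\qquad \tr\bigl(D^{-1}|_{F_2}\bigr)\le75r/\delta.
\label{eq:traceD}
\end{equation}

\paragraph{Step 3: the available loss.}
Let $Z=\ker(P-\Gamma)$. For $z\in Z$,
\begin{equation}
\Delta[z]=(I-\Gamma^2)[z]\ge D[z].
\label{eq:onZ}
\end{equation}
Every $x$ has a $\Delta$-orthogonal decomposition $x=z+z'$ with $z\in Z$ and $z'\in\Delta^{-1}Z^\perp\subseteq F_0$. Then $\Delta[x]\ge\Delta[z]\ge D[z]\ge D[(I-\Pi_0)z]$, and $(I-\Pi_0)z=(I-\Pi_0)x$. The same argument applies to $P^*$. Thus, for all $x$,
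\begin{equation}
\Delta[x]\ge D[(I-\Pi_0)x],\qquad \widetilde\Delta[x]\ge D[(I-\Pi_0)x].
\label{eq:loss}
\end{equation}

Let $\Delta_1$ and $\widetilde\Delta_1$ be the compressions of $\Delta$ and $\widetilde\Delta$ to $F_1$. Inequality \eqref{eq:onZ} holds on a subspace of $F_1$ of codimension at most $r$. With eigenvalues in increasing order, the min--max principle gives $\lambda_{j+r}(\Delta_1)\ge\lambda_j(D|_{F_1})$. The remaining eigenvalues, at most $r$ of them, are at least $\delta$. The same holds for $\widetilde\Delta_1$. By \eqref{eq:traceD},
\begin{equation}
\tr\Delta_1^{-1}\le76r/\delta,\qquad \tr\widetilde\Delta_1^{-1}\le76r/\delta.
\label{eq:traceDelta}
\end{equation}

\paragraph{Step 4: an exact decomposition.}
Let $\Phi=\Sigma(I-\Pi_1)$, which is Hermitian and preserves $F_2$. On $F_2=F_1\oplus F'$, define the commuting positive definite contractions
\[
\Psi=(I-\tfrac18\Delta_1)^{1/2}\oplus(\tfrac12D|_{F'})^{1/2},\qquad
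\Omega=\tfrac18\Delta_1\oplus\tfrac12D|_{F'}.
\]
Define $\widetilde\Psi$ and $\widetilde\Omega$ in the same way from $\widetilde\Delta_1$. By the definitions, \eqref{eq:traceD}, and \eqref{eq:traceDelta},
\begin{equation}
\Phi^2+\Psi^2=I-\Omega\quad\text{on }F_2,\qquad \tr\Omega^{-1}=\bigO(r/\delta),
\label{eq:Omega}
\end{equation}
and likewise with tildes. The remainder
\[
R_0=P-\Phi\Gamma'\Phi=(P-\Gamma)+\Pi_1\Gamma+\Gamma\Pi_1-\Pi_1\Gamma\Pi_1
\]
satisfies $R_0=\Pi_2R_0\Pi_2$, because $\Gamma F_1\subseteq F_2$. With $R=\widetilde\Psi^{-1}R_0\Psi^{-1}$ on $F_2$, we have
\begin{equation}
P=\Phi\Gamma'\Phi+\widetilde\Psi R\Psi\Pi_2.
\label{eq:decomp}
\end{equation}

\paragraph{Step 5: the remainder is a strict contraction.}
We claim that
\begin{equation}
I-R^*R\succeq\tfrac12\Omega.
\label{eq:R}
\end{equation}
Write $x=x_1+x'$ and $y=y_1+y'$ in $F_1\oplus F'$. Then
\[
y^*R_0x=y_1^*Px_1+y_1^*\Gamma x'+y'^*\Gamma x_1.
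\]
The quantity $2\re y_1^*Px_1$ is at most both $\norm{Px_1}^2+\norm{y_1}^2$ and $\norm{x_1}^2+\norm{P^*y_1}^2$. Averaging gives
\[
2\re y_1^*Px_1\le\norm{x_1}^2+\norm{y_1}^2-\tfrac12\Delta[x_1]-\tfrac12\widetilde\Delta[y_1].
\]
For the second term, put $u=(I-\Pi_0)y_1\in F_1$. Both $\Gamma F_0$ and $(I-D)F_1$ lie in $F_1$, which is orthogonal to $x'$. So $y_1^*\Gamma x'=u^*\Gamma x'=-u^*\Xi x'$. By \eqref{eq:bands} and \eqref{eq:loss},
\[
2|y_1^*\Gamma x'|\le\Xi[u]+\Xi[x']\le\tfrac14\widetilde\Delta[y_1]+\tfrac14D[x'].
\]
Symmetrically, $2|y'^*\Gamma x_1|\le\frac14\Delta[x_1]+\frac14D[y']$. Adding the three bounds,
\begin{align*}
2\re y^*R_0x
&\le\Bigl(\norm{x_1}^2-\tfrac14\Delta[x_1]+\tfrac14D[x']\Bigr)
+\Bigl(\norm{y_1}^2-\tfrac14\widetilde\Delta[y_1]+\tfrac14D[y']\Bigr)\\
&\le\norm{\Psi x}^2-\tfrac12\Omega[x]+\norm{\widetilde\Psi y}^2.
\end{align*}
Choose $y$ with $\widetilde\Psi y=R\Psi x$. The left side becomes $2\norm{R\Psi x}^2$, so $\norm{R\Psi x}^2\le\norm{\Psi x}^2-\frac12\Omega[x]$. This says $I-R^*R\succeq\frac12\Psi^{-1}\Omega\Psi^{-1}$. Since $\Psi\preceq I$ commutes with $\Omega$, \eqref{eq:R} follows.

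\paragraph{Step 6: assembling the chunk.}
Take $\dim F_2$ scratch channels and identify their span isometrically with a second copy of $F_2$. The state space is then $\F^d\oplus F_2=F_2^\perp\oplus(F_2\oplus F_2)$. Let $J$ be the inclusion of $\F^d$, and put $\Theta=(I-\frac12\Omega)^{1/2}$. Define $Q_1$ and $Q_2$ to be the identity on $F_2^\perp$, and on $F_2\oplus F_2$ set
\[
Q_1(x,y)=(0,\Theta x),\qquad Q_2(x,y)=(\Phi\Theta^{-1}y,\ \Psi\Theta^{-1}y).
\]
The matrix $\Sigma$ preserves $F_2^\perp$ and agrees there with $\Phi$. Therefore
\[
Q_2(\Sigma\oplus I)Q_1Jx=(\Phi x,\ \Psi\Pi_2x)\qquad\text{for all }x\in\F^d.
\]
Define $\widetilde Q_1$ and $\widetilde Q_2$ in the same way from $\widetilde\Psi$ and $\widetilde\Omega$. Then \eqref{eq:decomp} becomes
\begin{equation}
P=J^*\,\widetilde Q_1^*\,(\Sigma\oplus I)\,\widetilde Q_2^*\,(\Gamma'\oplus I)\,(I\oplus R)\,Q_2\,(\Sigma\oplus I)\,Q_1\,J.
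\label{eq:final}
\end{equation}

Three of these factors are nonnegative diagonal controls. For the others, \eqref{eq:Omega} gives, on $F_2\oplus F_2$,
\[
I-Q_1^*Q_1=\tfrac12\Omega\oplus I,\qquad
I-Q_2^*Q_2=I\oplus\tfrac12\Theta^{-1}\Omega\Theta^{-1}\succeq I\oplus\tfrac12\Omega.
\]
So $Q_1$ and $Q_2$ are strict contractions on their active space $F_2\oplus F_2$, and $\tau(Q_1),\tau(Q_2)\le3\tr\Omega^{-1}$. Likewise $\tau(\widetilde Q_1^*),\tau(\widetilde Q_2^*)\le3\tr\widetilde\Omega^{-1}$. By \eqref{eq:R}, $\tau(I\oplus R)\le2\tr\Omega^{-1}$.

Lemma~\ref{lem:synth} implements each of these five contractions with $\bigO(r/\delta)$ delta steps having $\beta\in[0,1]$. They share four further scratch channels, which start at zero and return to zero after each factor. Substituting into \eqref{eq:final} gives a standard chunk of length $\bigO(r/\delta)$ with $\dim F_2+4=\bigO(r\log(1/\delta))$ scratch channels. Every control except the initial one, which contains $U$, is nonnegative. This proves Theorem~\ref{thm:budget}(a). \qed

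\end{document}
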